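# The sign of the robust Sinkhorn divergence: two dimension thresholds for E-ROBOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Sinkhorn divergence $\overline W_{\varepsilon,\lambda}$ of La Vecchia and Liu (2025) is built on the Euclidean distance truncated at $2\lambda$, and is stated to be nonnegative on $\mathbb R^d$ for every $d$. We show that it takes negative values whenever $d\ge2$, and we determine how much of the statement can be recovered. Let $T=2\lambda/\varepsilon$ be large. First, the infimum of $\overline W_{\varepsilon,\lambda}$ is $-\varepsilon\exp\{-\Theta(T^2/(T+d))\}$, so approximate nonnegativity holds exactly when $d=o(T^2)$. The proof starts from an exact formula for the infimum of a Sinkhorn divergence with bounded cost. Second, the smallest change of the cost that restores nonnegativity has a sharp transition at $d=2T$. Below it, a change of size $o(\varepsilon)$ suffices. Above it, every repair has size at least $(\ln2-o(1))\varepsilon$, and a soft truncation attains this bound. We also show that the associated goodness-of-fit test and minimum divergence estimator can be inconsistent on uncontaminated data.

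## 1 Introduction

### 1.1 Related work

Capping the ground cost is a simple way to protect optimal transport (OT) from outliers. It appears in Pele and Werman (2009), and it underlies the ROBOT method of Mukherjee et al. (2021) and Ma et al. (2025). La Vecchia and Liu (2025), henceforth LL, add an entropic penalty and debias as in Genevay et al. (2018). They call the method E-ROBOT, and propose the resulting divergence $\overline W_{\varepsilon,\lambda}$ as a loss for high-dimensional inference.

Such a loss must be estimable, and it must be smallest at the truth. For bounded costs, estimation at rate $n^{-1/2}$ is possible in every dimension (Rigollet and Stromme, 2022). For the second requirement, the standard tool is the theorem of Feydy et al. (2019), which assumes a positive definite Gibbs kernel. The lower bounds of Séjourné et al. (2019) and the local expansion of Lavenant et al. (2024) make the same assumption. Proposition 7 of LL applies this theorem to the truncated cost. However, the supporting Lemma 12 takes for granted that truncation preserves the negative type of the Euclidean distance.

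That step is known to fail. The tent function $(1-\|x\|)_+$ is not positive definite in the plane (Askey, 1973). In metric geometry, Mendel and Naor (2004) embed truncated Hilbert distances through a Gaussian surrogate, at the price of a constant distortion. These results do not address the entropic problem. They leave open how negative $\overline W_{\varepsilon,\lambda}$ can be, whether tuning makes the defect negligible, and whether a nearby cost is free of it. We know of no earlier answer to these questions.

### 1.2 Our contributions and a preview of the results

Let $-\varepsilon N_d(T)$ be the infimum of $\overline W_{\varepsilon,\lambda}$ on $\mathbb R^d$, where $T=2\lambda/\varepsilon$. Let $\varepsilon R_d(T)$ be the distance from the truncated cost to the set of costs whose Sinkhorn divergence is nonnegative. For fixed $\eta\in(0,1)$ and $T\to\infty$, we obtain the following picture.

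| Dimension | Deficit $N_d(T)$ | Repair distance $R_d(T)$ |
|---|---|---|
| $d=1$ | $0$ | $0$ |
| $2\le d\le(2-\eta)T$ | $e^{-\Theta(T)}$ | $\to0$ |
| $(2+\eta)T\le d=o(T^2)$ | $e^{-\Theta(T^2/d)}$ | $\to\ln2$ |
| $d\gtrsim T^2$ | $\Theta(1)$ | $\to\ln2$ |

In §2 we fix notation. In §3 we compute the infimum of a general Sinkhorn divergence (Theorem 1), bound the deficit from both sides for all $d$ and $T$ (Theorem 2), and locate the transition of the repair distance (Theorem 3). In §4 we give explicit examples and their consequences for estimation and testing. Open questions are in §5, and all proofs are in Appendix A.

## 2 Sinkhorn divergences and E-ROBOT

### 2.1 Sinkhorn divergences

A *cost* is a bounded, continuous, symmetric function $c$ on $\mathbb R^d\times\mathbb R^d$. For $\varepsilon>0$ and probability measures $\mu,\nu\in\mathcal P(\mathbb R^d)$, set

$$W_c(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\varepsilon H(\pi\|\mu\otimes\nu),$$

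$$\overline W_c(\mu,\nu)=W_c(\mu,\nu)-\tfrac12W_c(\mu,\mu)-\tfrac12W_c(\nu,\nu).$$

Here $\Pi(\mu,\nu)$ is the set of couplings and $H$ is relative entropy. The Gibbs kernel is $k=e^{-c/\varepsilon}$. For finite measures we write $k(\alpha,\beta)=\iint k\,d\alpha\,d\beta$ and $k\alpha=\int k(\cdot,y)\,d\alpha(y)$. We use two standard facts (Nutz, 2022, §4).

**(F1)** A coupling is optimal if and only if its density with respect to $\mu\otimes\nu$ is $a(x)b(y)k(x,y)$, with $\ln a$ and $\ln b$ bounded. Such a coupling exists, and $W_c(\mu,\nu)/\varepsilon=\int\ln a\,d\mu+\int\ln b\,d\nu$. If $\mu=\nu$, one may take $a=b$.

**(F2)** For any $a,b$ with bounded logarithms,
$$W_c(\mu,\nu)/\varepsilon\ge\int\ln a\,d\mu+\int\ln b\,d\nu-\ln k(a\mu,b\nu).$$

### 2.2 E-ROBOT

E-ROBOT uses $c_\lambda(x,y)=\min\{\|x-y\|,2\lambda\}$. We write $W_{\varepsilon,\lambda}$ and $\overline W_{\varepsilon,\lambda}$ for the corresponding quantities.

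Extend $a$ in (F1) to $\mathbb R^d$ by $a=1/k(b\nu)$. Then $\varepsilon\ln a$ is 1-Lipschitz for the metric $c_\lambda$, and (F2) yields

$$|W_{\varepsilon,\lambda}(\mu,\nu)-W_{\varepsilon,\lambda}(\mu',\nu)|\le\inf_{\pi\in\Pi(\mu,\mu')}\int c_\lambda\,d\pi.\tag{1}$$

The right side metrizes weak convergence, so $\overline W_{\varepsilon,\lambda}$ is weakly continuous.

Call a cost *valid* if $\overline W_c\ge0$ on $\mathcal P(\mathbb R^d)^2$ at the given $\varepsilon$. Adding a constant to $c$ does not change $\overline W_c$, so we compare costs through $\operatorname{osc}f=\sup f-\inf f$. The *deficit* and the *repair distance* are

$$N_d(T)=-\frac1\varepsilon\inf_{\mu,\nu}\overline W_{\varepsilon,\lambda}(\mu,\nu),\qquad R_d(T)=\frac1\varepsilon\inf_{c\ \mathrm{valid}}\operatorname{osc}(c-c_\lambda).$$

By scaling, both depend on $(\varepsilon,\lambda)$ only through $T$. Both are nondecreasing in $d$. Since $|\overline W_c-\overline W_{\varepsilon,\lambda}|\le\operatorname{osc}(c-c_\lambda)$ and the zero cost is valid, $0\le N_d(T)\le R_d(T)\le T$.

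## 3 Main results: the limits of positivity for E-ROBOT

### 3.1 The infimum of a Sinkhorn divergence

We measure the failure of the Cauchy–Schwarz inequality on positive measures by

$$\rho(k)=\sup_{\alpha,\beta\in\mathcal P(\mathbb R^d)}\frac{k(\alpha,\beta)}{\sqrt{k(\alpha,\alpha)\,k(\beta,\beta)}}\ \ge1.$$

Although its definition involves no transport problem, this number determines the infimum.

**Theorem 1.** *For every cost $c$ and every $\varepsilon>0$,*
$$\inf_{\mu,\nu}\overline W_c(\mu,\nu)=-\varepsilon\ln\rho(k).$$
*In particular, $c$ is valid if and only if $k$ is positive semidefinite.*

The inequality "$\ge$" comes from the familiar use of the two self-transport potentials as a dual pair; compare Feydy et al. (2019) and Séjourné et al. (2019). The content of the theorem is that this argument loses nothing in the worst case.

For $d=1$, the function $r\mapsto e^{-\min(r,T)}-e^{-T}$ is convex and decreases to zero. Pólya's criterion then gives $N_1(T)=R_1(T)=0$. In every dimension, the *soft truncation*

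$$\tilde c_{\varepsilon,\lambda}(x,y)=-\varepsilon\ln\big(e^{-\|x-y\|/\varepsilon}+e^{-2\lambda/\varepsilon}\big)\tag{2}$$

is valid, because its kernel is a Laplace kernel plus a constant. Adding a constant to a kernel is a common device in robust registration (Myronenko and Song, 2010). Since $0\le c_\lambda-\tilde c_{\varepsilon,\lambda}\le\varepsilon\ln2$,

$$N_d(T)\le R_d(T)\le\ln2.\tag{3}$$

### 3.2 The size of the deficit

**Theorem 2.** *There is a universal constant $C$ such that, for all $d\ge2$ and $T>0$,*

$$\frac{\min(T,1)}{C}\exp\Big(-\frac{CT^2}{T+d}\Big)\le N_d(T)\le\Big(\cosh\frac T{8d}\Big)^{-4d}\le\exp\Big(-\frac{T^2}{4T+32d}\Big).$$

Together with $N_d(T)\le T$, the bounds match up to universal constants, in front and in the exponent. In particular, for every fixed tuning, the infimum of $\overline W_{\varepsilon,\lambda}$ in high dimension is of order $-\min(\varepsilon,\lambda)$.

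One geometric fact is behind both bounds. The distance between two i.i.d. points of $\mathbb R^d$ has relative variance at least $1/(4d)$. Hence such a distance cannot stay within $O(\varepsilon)$ of the kink at $2\lambda$ unless $d\gtrsim T^2$.

**Remark 1 (joint tuning).** LL, §5(iv), ask how to select $\lambda$ and $\varepsilon$ together. Theorem 2 gives a constraint. To guarantee $\overline W_{\varepsilon,\lambda}\ge-\delta\varepsilon$, it suffices that
$$2\lambda/\varepsilon\ge4\ln(1/\delta)+\sqrt{32\,d\ln(1/\delta)}.$$
For $T\ge1$ and $\delta\le C^{-2}$, this is also necessary up to a universal factor. In the heavy-tailed experiment of LL, $d=50$ and $T=120$, so the deficit is below $1.5\times10^{-4}$. No tuning with $T\geq1$ keeps the deficit arbitrarily small in all dimensions.

### 3.3 A sharp threshold for repairing the cost

One might hope to restore exact positivity by rounding off the kink slightly. The next theorem says when this is possible. The competing costs need not be radial or translation invariant, and they may depend on $d$, $\varepsilon$ and $\lambda$.

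**Theorem 3.** *Fix $\eta\in(0,1)$. As $T\to\infty$:*

*(i)* $\displaystyle\sup_{d\le(2-\eta)T}R_d(T)\to0$;

*(ii)* $\displaystyle\inf_{d\ge(2+\eta)T}R_d(T)\to\ln2$.

The repair distance thus jumps from $0$ to its largest possible value at $d=4\lambda/\varepsilon$. Above this dimension, the soft truncation (2) is asymptotically optimal.

The repair in (i) adds finitely many Laplace kernels with complex rates to the kernel of (2). Part (ii) is a local, finite-dimensional counterpart of Schoenberg's (1938) theorem. We show that, once $d\ge(2+\eta)T$, a radial positive definite kernel comparable to the truncated one is asymptotically completely monotone near the kink.

**Remark 2 (instability).** The equivalence in Theorem 1 has no dimension-free approximate version. For $d=3T\to\infty$ we have $\overline W_{\varepsilon,\lambda}\ge-\varepsilon e^{-T/100}$, yet every valid cost is at distance at least $(\ln2-o(1))\varepsilon$ from $c_\lambda$.

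## 4 Statistical illustrations

### 4.1 Minimum divergence estimation

In the plane, a measure can be closer to one of its translates than to itself. Write $\mu_\theta$ for the translate of $\mu$ by $\theta e_1$, $\theta\in\mathbb R$, and $\hat\mu_n$ for the empirical measure of $n$ i.i.d. observations.

**Proposition 4.** *Let $\varepsilon,\lambda>0$ and $\delta=2^{-10}e^{-8T}$. Let $\mu$ be uniform on the two segments $\{0,2\lambda\}\times[0,2\lambda\delta]$. Then:*

*(i) $\overline W_{\varepsilon,\lambda}(\mu,\mu_\theta)\le-2^{-24}\varepsilon Te^{-18T}$ for $\theta=2\lambda\delta^2$;*

*(ii) $\overline W_{\varepsilon,\lambda}(\mu,\mu_\theta)=0$ for some $\theta\ne0$;*

*(iii) for data drawn from $\mu$, almost surely all minimizers of $\theta\mapsto\overline W_{\varepsilon,\lambda}(\hat\mu_n,\mu_\theta)$ eventually lie outside a fixed neighbourhood of $0$.*

Parts (i)–(iii) of Proposition 7 in LL therefore fail for all $d\ge2$ and all $\varepsilon,\lambda>0$. The root-$n$ consistency conjectured in their §5(i) also lacks its basic premise in this location model, since the population criterion is not minimized at the true parameter.

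### 4.2 Goodness-of-fit testing

The test of LL, §4.1, rejects a null $\mu_0$ when $\overline W_{\varepsilon,\lambda}(\hat\mu_n,\mu_0)$ exceeds a null quantile of fixed order in $(0,1)$. It is stated there to be consistent against all fixed alternatives. The next result covers the normal and Student nulls used in that section.

**Proposition 5.** *Let $d\ge2$ and $\varepsilon,\lambda>0$, and let $\mu_0$ have full support in $\mathbb R^d$. There is an alternative $\nu$, with $d\nu/d\mu_0$ uniformly as close to $1$ as desired, against which the power of the test tends to $0$.*

### 4.3 Two tetrahedra in high dimension

The deficit in Proposition 4 is tiny. In high dimension, a simple example gives a visible one. Split the vertices of $\{0,\ell\}^3$ by parity into two tetrahedra. Let $\mu$ and $\nu$ be the products of their uniform laws with the uniform law on a sphere of radius $r$ in $\mathbb R^{d-3}$, where
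$$\ell^2=4\varepsilon\lambda\ln(3/2),\qquad r^2=2\lambda^2-\ell^2.$$

**Proposition 6.** *If $T\to\infty$ and $d/T^2\to\infty$, then $\overline W_{\varepsilon,\lambda}(\mu,\nu)/\varepsilon\to-\ln(22/21)$.*

## 5 Conclusion and possible developments

The positivity of E-ROBOT depends on the dimension. It is exact only on the line. For large $\lambda/\varepsilon$, it can be restored at negligible cost up to dimension $4\lambda/\varepsilon$, and it holds approximately below dimension of order $(\lambda/\varepsilon)^2$. The cost (2) is bounded, is valid in every dimension, and changes only the kernel matrix in Sinkhorn's algorithm. Three questions remain open.

(i) *Constants.* We have not identified the constant in the exponent of Theorem 2. Nor do we know $\sup_{d,T}N_d(T)$, which lies in $[\ln(22/21),\ln2]$.

(ii) *The critical window.* Theorem 3 does not describe $R_d(T)$ when $d=(2+o(1))T$.

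(iii) *Other powers.* LL suggest the costs $c_\lambda^p$. Theorem 1 applies to them, and their thresholds remain to be found.

## Appendix A: Proofs

By scaling, we take $\varepsilon=1$ and $2\lambda=T$. Put
$$w(t)=\max(1,e^{-t}),\qquad h(t)=\min(1,e^{-t}),\qquad k_T(x,y)=w(\|x-y\|-T).$$
Then $w(t)+h(t)=1+e^{-t}$, and $k_T$ is $e^T$ times the Gibbs kernel of $c_\lambda$. Theorem 1 will give $N_d(T)=\ln\rho(k_T)$.

### A.1 Preliminary lemmas

The extremal role of the sphere in the first lemma is due to Buja et al. (1994). We include a proof.

**Lemma 7.** *If $X,X'$ are bounded and i.i.d. in $\mathbb R^d$, $d\ge2$, then*
$$\mathbb E\|X-X'\|^2\ge\Big(1+\frac1{4d}\Big)\big(\mathbb E\|X-X'\|\big)^2.$$

*Proof.* We may assume $\mathbb EX=0$ and $\mathbb E\|X\|^2=1$, so that the left side is $2$. Work in $\mathbb R^m$ with $m=\max(d,3)$. Let $U$ be uniform on the unit sphere, and put $\phi(\|x\|)=\mathbb E\|x-U\|$. The Euclidean distance has negative type, so
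$$\mathbb E\|X-X'\|\le2\,\mathbb E\phi(\|X\|)-\phi(1).$$

The Laplacian of $\phi(\|x\|)$ is $(m-1)\mathbb E\|x-U\|^{-1}$. This function is radial and superharmonic, hence nonincreasing in $\|x\|$. Its average over the ball of radius $r$ is $m\phi'(r)/r$, which is therefore nonincreasing. Thus $s\mapsto\phi(\sqrt s)$ is concave, and Jensen's inequality gives $\mathbb E\|X-X'\|\le\phi(1)$.

Since $(\sqrt{1-u}+\sqrt{1+u})/2\le1-u^2/8$,
$$\phi(1)=\sqrt2\,\mathbb E\sqrt{1-U_1}\le\sqrt2\,\Big(1-\frac1{8m}\Big).$$
This settles $d\ge3$. For $d=2$, use the exact value $\phi(1)=4/3$ in $\mathbb R^3$. ∎

The next lemma resembles the concavity of entropy power (Costa, 1985).

**Lemma 8.** *Let $\alpha\in\mathcal P(\mathbb R^d)$ be finitely supported, $d\ge2$, and let $\Lambda(s)=\iint e^{-s\|x-y\|}\,d\alpha\,d\alpha$. Then $\Lambda^{-1/(4d)}$ is concave on $[0,\infty)$.*

*Proof.* Fix $s>0$. The Laplace kernel is a positive mixture of Gaussian kernels. Each Gaussian kernel has the form $\int\chi(x-z)\chi(y-z)\,dz$ with $\chi>0$. Hence the probability measure $\Lambda(s)^{-1}e^{-s\|x-y\|}\,\alpha\otimes\alpha$ is a mixture of laws of i.i.d. pairs.

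Apply Lemma 7 to each component, and Jensen's inequality to the mixture. This gives
$$\Lambda''/\Lambda\ge\Big(1+\frac1{4d}\Big)(\Lambda'/\Lambda)^2,$$
which is equivalent to $(\Lambda^{-1/(4d)})''\le0$. ∎

For $U$ uniform on the unit sphere of $\mathbb R^d$, let $\Omega(x)=\mathbb E\cos(xU_1)$ and $\omega(y)=\Omega(e^y)$. The function $\Omega$ is a multiple of $x^{1-d/2}J_{d/2-1}(x)$. Bessel's equation and the classical product formula read
$$\omega''+(d-2)\omega'+e^{2y}\omega=0,\qquad\Omega(x)=\prod_{i\ge1}(1-x^2/j_i^2),$$
where $0<j_1<j_2<\cdots$ are the positive zeros of $J_{d/2-1}$. We need an envelope of $\omega$ with slowly varying logarithmic slope.

**Lemma 9.** *Let $0<\beta<(d-2)/2$ and $L=d^2/(2(d-2-2\beta))$. There are $y_\beta\in\mathbb R$ and a $C^1$ function $\mathcal E:\mathbb R\to(0,1]$ such that:*

*(a) $|\omega|\le\mathcal E$ on $\mathbb R$, and $\omega=\mathcal E$ on $(-\infty,y_\beta]$;*

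*(b) $P=-\mathcal E'/\mathcal E$ is $L$-Lipschitz, takes values in $[0,\beta]$, and equals $\beta$ on $[y_\beta,\infty)$.*

*Proof.* On $(-\infty,\ln j_1)$, let
$$p=-\omega'/\omega=2\sum_{i,l\ge1}(e^y/j_i)^{2l}.$$
This function increases from $0$ to $\infty$ and satisfies $p''\ge2p'>0$. Define $y_\beta$ by $p(y_\beta)=\beta$. Set $\mathcal E=\omega$ up to $y_\beta$, and $\mathcal E(y)=\omega(y_\beta)e^{-\beta(y-y_\beta)}$ afterwards.

Bessel's equation gives $p'=e^{2y}-p(d-2-p)$. Differentiating and eliminating $e^{2y}$,
$$0\le p''-2p'=2p(d-2-p)-(d-2-2p)p'.$$
Since $2p(d-2-p)\le d^2/2$, we get $p'\le L$ wherever $p\le\beta$. This proves (b).

For (a) we use Sonin's argument (Szegő, 1975, §7.31). The function $u=e^{\beta y}\omega$ solves
$$u''+(d-2-2\beta)u'+Qu=0,\qquad Q=e^{2y}-\beta(d-2-\beta).$$
Here $u'(y_\beta)=0$, $Q(y_\beta)=p'(y_\beta)>0$, and $Q$ increases. On $[y_\beta,\infty)$,
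$$\big(u^2+u'^2/Q\big)'=-2(d-2-2\beta)\,u'^2/Q-Q'u'^2/Q^2\le0.$$
Hence $|u|\le u(y_\beta)$ there, which is (a). ∎

### A.2 Proof of Theorem 1

Let $a$ and $b$ be the symmetric scalings of (F1) for $(\mu,\mu)$ and $(\nu,\nu)$. Then $k(a\mu,a\mu)=k(b\nu,b\nu)=1$. By (F1) and (F2),
$$\overline W_c(\mu,\nu)\ge-\ln k(a\mu,b\nu)\ge-\ln\rho(k),$$
because the ratio defining $\rho$ is unchanged when either measure is rescaled.

Conversely, this ratio is weakly continuous, so its supremum can be taken over finitely supported measures. Fix a finite set $F$, and let $\alpha,\beta$ attain the maximum $\rho_F$ among nonzero positive measures on $F$. Normalize them so that $k(\alpha,\alpha)=k(\beta,\beta)=1$. Differentiating in each positive weight gives
$$k\beta=\rho_F\,k\alpha\ \text{ on }\operatorname{supp}\alpha,\qquad k\alpha=\rho_F\,k\beta\ \text{ on }\operatorname{supp}\beta.$$

Define the probability measures $\mu=(k\alpha)\alpha$ and $\nu=(k\beta)\beta$. Then
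$$k\cdot(\alpha\otimes\alpha)\in\Pi(\mu,\mu),\qquad k\cdot(\beta\otimes\beta)\in\Pi(\nu,\nu),\qquad\rho_F^{-1}k\cdot(\alpha\otimes\beta)\in\Pi(\mu,\nu).$$
With $a=1/k\alpha$ and $b=1/k\beta$, these couplings have the form in (F1), with scalings $(a,a)$, $(b,b)$ and $(a/\rho_F,b)$. All three are thus optimal, and $\overline W_c(\mu,\nu)=-\ln\rho_F$. Taking the supremum over $F$ proves the formula.

If $k$ is positive semidefinite, then $\rho(k)=1$ by Cauchy–Schwarz. If $\rho(k)=1$, then for all finite positive $\alpha,\beta$,
$$k(\alpha-\beta,\alpha-\beta)\ge\big(\sqrt{k(\alpha,\alpha)}-\sqrt{k(\beta,\beta)}\big)^2\ge0.\qquad∎$$

### A.3 Proof of Theorem 2

**Upper bound.** Put $\gamma=1/(4d)$ and $\delta=\cosh(\gamma T/2)^{-1/\gamma}$. Take $\alpha$ and $\Lambda$ as in Lemma 8, and write $\Lambda(1)=e^{-u}$. By concavity, and because $\ln\cosh$ is 1-Lipschitz,
$$\Lambda(\tfrac12)^{-\gamma}\ge\frac{1+e^{\gamma u}}2=e^{\gamma u/2}\cosh\frac{\gamma u}2\ge e^{\gamma(u-|T-u|)/2}\cosh\frac{\gamma T}2.$$
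Since $h(t)\le e^{-t/2}$, it follows that
$$\iint h(\|x-y\|-T)\,d\alpha\,d\alpha\le e^{T/2}\Lambda(\tfrac12)\le\delta\max(1,e^{T-u})\le\delta\,k_T(\alpha,\alpha).$$

The positive semidefinite kernel $\tilde k=1+e^{T-\|x-y\|}$ therefore satisfies $\tilde k(\alpha,\alpha)\le(1+\delta)k_T(\alpha,\alpha)$. It also dominates $k_T$ pointwise. For finitely supported $\alpha,\beta$, Cauchy–Schwarz gives
$$k_T(\alpha,\beta)\le\tilde k(\alpha,\beta)\le(1+\delta)\sqrt{k_T(\alpha,\alpha)\,k_T(\beta,\beta)}.$$
Hence $N_d(T)\le\ln(1+\delta)\le\delta$. The last inequality of the theorem follows from $\ln\cosh x\ge x^2/(2+2x)$, obtained by integrating $\tanh x\ge x/(1+x)$.

**Lower bound.** We first prove the following claim, for universal constants $v_0\ge2$ and $C_0$:

$$\text{if }M\in\mathbb N,\ \ M\ge10T\ \text{ and }\ v:=T^2/M\ge v_0,\ \text{ then }\ N_{3M}(T)\ge e^{-C_0v}.\tag{4}$$

The hypotheses imply $T\ge10v$ and $v\le M/100$. The measures will be products of a Gaussian law with a law on a discrete cube.

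*Step 1: the Gaussian factor.* Choose an isotropic Gaussian law $\Gamma$ on $\mathbb R^{2M+2}$ such that, for independent $X,X'\sim\Gamma$, the variable $\|X-X'\|^2/T^2$ has density
$$q(s)=\frac{(M-T)^{M+1}}{M!}\,s_+^M\,e^{-(M-T)s}.$$
Write $k_T=1+\kappa(\|x-y\|^2/T^2)$ with $\kappa(s)=(e^{T(1-\sqrt s)}-1)_+$, and put
$$f_i=\int_0^\infty\kappa(s+i/T)\,q(s)\,ds,\qquad i=0,1,2,\dots$$
Let $S$ have density $\kappa q/f_0$ on $(0,1)$, and let $V=T(1-S)$. A change of variable gives
$$\frac{f_i}{f_0}=e^{-i}\,\mathbb E\Big[e^{iM/T}\Big(1-\frac i{TS}\Big)_+^M\Big].\tag{5}$$

For $s=1-t/T\in(0,1)$, we have $\kappa(s)q(s)=q(1)\big(1-e^{-T(1-\sqrt s)}\big)e^{\psi(t)}$, where $\psi(0)=0$ and
$$\psi'(t)=\frac1{2\sqrt s}-1-\frac MT\Big(\frac1s-1\Big).$$
Thus $\psi'\le-1/2$ on $(0,T)$, and $\psi'\ge-1-2/v\ge-2$ on $(0,1)$. Also $T(1-\sqrt s)\ge t/2$. With $c_0=\int_0^1(1-e^{-t/2})e^{-2t}\,dt$, we conclude that $f_0\ge c_0q(1)/T$ and that $V$ has density at most $c_0^{-1}e^{-t/2}$.

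Finally, use $M!\le e\sqrt M(M/e)^M$ and $\ln(1-x)\ge-x-x^2$ for $0\le x\le1/2$. These give $q(1)\ge\sqrt M\,e^{-v}/4$, so
$$f_0\ge\frac{c_0}{4\sqrt v}\,e^{-v}.\tag{6}$$

*Step 2: $f_0,f_1,f_2$ are strictly log-concave.* Put $\xi=1/(TS)\ge1/T$ and $Y=e^{M/T}(1-\xi)_+^M\in[0,1]$. Since $(1-2\xi)_+\le(1-\xi)_+^2e^{-\xi^2}$, (5) yields
$$f_1/f_0=e^{-1}\,\mathbb EY,\qquad f_2/f_0\le e^{-2-1/v}\,\mathbb EY^2.$$

If $S\ge1/2$, then $\xi\le1/2$ and
$$1-Y\le-\ln Y\le M(\xi-1/T)+M\xi^2\le(2V+4)/v.$$
If $S<1/2$, then $2V/v>T/v\ge10$, so $1-Y\le(2V+4)/v$ again. By Step 1, $\mathbb EY=1-O(1/v)$ and $\operatorname{Var}Y=O(v^{-2})$, with universal constants. For $v_0$ large enough,
$$\bar x:=f_1/f_0\in[\tfrac13,1],\qquad f_2/f_0\le\bar x^2\Big(1-\frac1{2v}\Big).\tag{7}$$

*Step 3: a negative Walsh coefficient.* Let $m=\lceil36v\rceil$. For $\sigma\in\{0,1\}^m$ of Hamming weight $|\sigma|$, expand
$$f_{|\sigma|}=\sum_{J\subset\{1,\dots,m\}}\hat f_J\,\chi_J(\sigma),\qquad\chi_J(\sigma)=(-1)^{\sum_{j\in J}\sigma_j}.$$
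Put $x_J=1-2|J|/m$. The averages of $\chi_J$ over the vectors of weight $0$, $1$ and $2$ are $1$, $x_J$ and $(mx_J^2-1)/(m-1)$. By (7),
$$\sum_J\hat f_J\,(x_J-\bar x)^2=\frac{(m-1)f_2+f_0}m-\bar x^2f_0\le f_0\Big(\frac1m-\frac{\bar x^2}{2v}\Big)\le-\frac{f_0}{36v}.$$
As $(x_J-\bar x)^2\le4$, some $J$ has $\hat f_J\le-2^{-m}f_0/(144v)$. This $J$ is nonempty, because $0\le\hat f_\emptyset\le f_0$.

Let $\alpha_\pm$ be the product of $\Gamma$ with the law of $\sqrt T\sigma$, where $\sigma$ is uniform on $\{\chi_J=\pm1\}$. These measures live in dimension $2M+2+m\le3M$, and
$$k_T(\alpha_\pm,\alpha_\pm)=1+\hat f_\emptyset+\hat f_J,\qquad k_T(\alpha_+,\alpha_-)=1+\hat f_\emptyset-\hat f_J.$$
Therefore
$$\rho(k_T)\ge1+\frac{2^{-m}}{72v}\cdot\frac{f_0}{1+f_0}.$$
With (6) and Theorem 1, this proves (4).

*Step 4: all parameters.* Suppose $T\ge11v_0$ and $d\ge33T$. Take $M=\min(\lfloor d/3\rfloor,\lfloor T^2/v_0\rfloor)$. Then $M\ge10T$ and $v_0\le v\le\max(4T^2/d,2v_0)$, so (4) gives the lower bound.

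Otherwise, $T\le11v_0+34T^2/(T+d)$. Proposition 4(i), proved independently in §A.5, gives $N_d(T)\ge2^{-24}Te^{-18T}$, and this suffices. ∎

### A.4 Proof of Theorem 3

**Part (i).** Consider the arc
$$\mathcal Z=\{z\in\mathbb C:\ |z|=1,\ \operatorname{Im}z>0,\ 1-\eta/2<\operatorname{Re}z<1\}.$$
We claim that the functions $e^{-zt}/w(t)$, $z\in\mathcal Z$, span a dense subspace of $C_0(\mathbb R)$. Suppose a finite complex measure $\mathfrak m$ annihilates them. The function $z\mapsto\int e^{-zt}w(t)^{-1}\,d\mathfrak m(t)$ is holomorphic on $0<\operatorname{Re}z<1$ and vanishes on $\mathcal Z$, hence everywhere. On the line $\operatorname{Re}z=1/2$, uniqueness of Fourier transforms gives $\mathfrak m=0$. The claim follows by Hahn–Banach.

Fix $\delta\in(0,1)$. Since $h(t)/w(t)=e^{-|t|}$ belongs to $C_0(\mathbb R)$, there are finitely many $z_j\in\mathcal Z$ and $b_j\in\mathbb C$ such that
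$$\Big|h(t)-\operatorname{Re}\sum_jb_je^{-z_jt}\Big|\le\delta\,w(t)\qquad\text{for all }t\in\mathbb R.$$
They do not depend on $T$ or $d$. Define
$$g(x)=1+e^{T-\|x\|}-\operatorname{Re}\sum_jb_je^{z_j(T-\|x\|)}.$$
Then $(1-\delta)k_T(x,y)\le g(x-y)\le(1+\delta)k_T(x,y)$.

It remains to show that $g$ is positive definite. For $\operatorname{Re}z>0$, the Fourier transform of $e^{-z\|x\|}$ is $C_d\,z\,(z^2+\|\xi\|^2)^{-(d+1)/2}$ with $C_d>0$, by analytic continuation from real $z$. If $|z|=1$, $s=\operatorname{Re}z$ and $u\ge0$, then
$$|z^2+u|=|z+u\bar z|\ge s(1+u).$$
So, for $d\le(2-\eta)T$, the transform of $e^{z(T-\|x\|)}$ divided by that of $e^{T-\|x\|}$ has modulus at most
$$e^{(s-1)T}s^{-(d+1)/2}\le s^{-1/2}\exp\big\{T\,[\,s-1-(1-\eta/2)\ln s\,]\big\}.$$
The bracket is strictly increasing on $(1-\eta/2,1]$ and vanishes at $1$. It is thus negative for each $z_j$.

For large $T$, uniformly in $d\le(2-\eta)T$, the transform of $g-1$ is therefore positive and integrable, and $g$ is positive definite. By Theorem 1, the cost $-\ln g(x-y)$ is valid. Hence $R_d(T)\le\ln\frac{1+\delta}{1-\delta}$, and $\delta$ was arbitrary.

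**Part (ii).** By (3) and monotonicity, it suffices to bound $R_d(T)$ from below for $d=\lceil(2+\eta)T\rceil$. Fix $D\geq 1$, and suppose that along a sequence $T\to\infty$ there are valid costs with $\operatorname{osc}(c-c_\lambda)\le\ln D$. We must show that $D\ge2$.

*Step 1: reduction to radial kernels.* By Theorem 1, a suitable multiple $K$ of $e^{-c}$ is positive semidefinite and satisfies $k_T\le K\le Dk_T$. Choose a Gaussian function $\chi>0$ with $\int\chi(x)\chi(x+z)\,dx=e^{-\|z\|^2/T^4}$, and set
$$g_0(z)=\int K(x,x+z)\,\chi(x)\chi(x+z)\,dx.$$
This function is continuous. It is positive definite, because
$$g_0(z-z')=\int K(x+z',x+z)\,\chi(x+z')\chi(x+z)\,dx.$$
Its average over rotations is a radial positive definite function $g(\|z\|)$ with
$$e^{-r^2/T^4}\,w(r-T)\le g(r)\le D\,w(r-T).$$

Put $G(t)=g(Te^{t/T})$. The function $w$ is nonincreasing, and $T(e^{t/T}-1)\ge t$. Hence, for every $t\in\mathbb R$,
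$$G(t)\le Dw(t),\qquad\liminf_{T\to\infty}G(t)\ge w(t).\tag{8}$$
By Bochner's theorem, $G(t)=\int\omega(y+t/T)\,d\varrho(y)$ for a finite positive measure $\varrho$ on $[-\infty,\infty)$. The point $y=-\infty$ represents frequency zero. There we set $\omega=\mathcal E=1$ and $P=0$.

*Step 2: oscillating frequencies are negligible.* Let $z_0=1+\eta/4$, and apply Lemma 9 with $\beta=z_0T$. For large $T$ we have $L\le2C_\eta T$, where $C_\eta$ depends only on $\eta$. Taylor's formula gives, for all $y$ and $t$,
$$\Big|\ln\frac{\mathcal E(y+t/T)}{\mathcal E(y)}+\frac{P(y)}T\,t\Big|\le\frac{C_\eta t^2}T.\tag{9}$$

Define
$$A(t)=\int\mathcal E(y+t/T)\,d\varrho(y),\qquad B(t)=\int_{\{y+t/T>y_\beta\}}\mathcal E(y+t/T)\,d\varrho(y),$$
and $A^*=\sup_{t\le0}e^tA(t)$. The supremum is finite because $\mathcal E\le1$. By Lemma 9(a), $0\le A-G\le2B$.

On the domain of integration of $B(t)$ we have $P(y+t/T)=z_0T$. Apply (9) at the point $y+t/T$, with $-\sqrt T$ in place of $t$. This gives $A(t-\sqrt T)\ge e^{z_0\sqrt T-C_\eta}B(t)$. For $t\le\sqrt T$, it follows that
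$$e^tB(t)\le\delta_TA^*,\qquad\text{where }\delta_T=e^{C_\eta-\eta\sqrt T/4}\to0.\tag{10}$$
By (8) and (10), $A^*\le D+2\delta_TA^*$, so $A^*\le2D$ for large $T$. Using (10) again, $A(t)-G(t)\to0$ for every fixed $t$.

*Step 3: the limit is completely monotone.* Let $\mathfrak m_T$ be the image of $\mathcal E(y)\,d\varrho(y)$ under $y\mapsto P(y)/T$. It is a positive measure on $[0,z_0]$ of mass $A(0)\le2D$. Along a subsequence, it converges weakly to some $\mathfrak m$. By (9), $A(t)\to\int e^{-zt}\,d\mathfrak m(z)$ for every $t$. Step 2 and (8) then give
$$\max(1,e^{-t})\le\int e^{-zt}\,d\mathfrak m(z)\le D\max(1,e^{-t}),\qquad t\in\mathbb R.$$

Letting $t\to+\infty$ shows that $\mathfrak m(\{0\})\ge1$. As $t\to-\infty$, the upper bound forces $\mathfrak m((1,z_0])=0$, and the lower bound then forces $\mathfrak m(\{1\})\ge1$. Taking $t=0$ gives $D\ge2$. ∎

### A.5 Proof of Proposition 4

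(i) Let $\pi=p\cdot(\mu\otimes\mu)$ be the optimal self-coupling, with $p(x,y)=a(x)a(y)k(x,y)$ and $e^{-T}\le k\le1$. Put $\bar a=\int a\,d\mu$. The total mass gives $1\le\bar a^2\le e^T$, and the marginal constraint gives $1\le\bar a\,a\le e^T$. Hence $e^{-2T}\le p\le e^{2T}$.

Here $\theta=T\delta^2$. Translating the second coordinate of $\pi$ gives a coupling of $\mu$ and $\mu_\theta$ with the same entropy term. The self-costs of $\mu$ and $\mu_\theta$ are equal. Write $c(z)=\min(\|z\|,T)$. By the symmetry of $\pi$,
$$\overline W_{\varepsilon,\lambda}(\mu,\mu_\theta)\le\frac12\int\Delta(x-y)\,d\pi,\qquad\Delta(z)=c(z+\theta e_1)+c(z-\theta e_1)-2c(z).$$

If $x$ and $y$ lie on different segments, then $c(z)=T$, and one of the two shifted costs is $T$. The other is at most $T\sqrt{(1-\delta^2)^2+\delta^2}\le T-3\theta/8$. Thus $\Delta\le-3\theta/8$.

If they lie on the same segment, at distance $r$, then
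$$0\le\Delta\le2\min\{\theta,\theta^2/(2r)\}\le\theta\sqrt{2\theta/r}.$$
For two independent uniform points of a segment, $\mathbb E\,r^{-1/2}=\frac83(T\delta)^{-1/2}$. So the mean of $\Delta$ over such pairs is at most $4\theta\sqrt\delta$.

Each case has probability $1/2$ under $\mu\otimes\mu$. Therefore
$$\overline W_{\varepsilon,\lambda}(\mu,\mu_\theta)\le\frac\theta4\Big(4e^{2T}\sqrt\delta-\frac38e^{-2T}\Big)=-\frac{\theta e^{-2T}}{16}=-2^{-24}Te^{-18T}.$$

(ii) For large $\theta$, we have $W_{\varepsilon,\lambda}(\mu,\mu_\theta)=T>\iint c_\lambda\,d\mu\,d\mu\ge W_{\varepsilon,\lambda}(\mu,\mu)$. The divergence is then positive, and the claim follows from (i) and continuity.

(iii) By (1), almost surely the empirical criterion converges uniformly in $\theta$ to $\overline W_{\varepsilon,\lambda}(\mu,\mu_\theta)$. This limit is continuous, vanishes at $0$, and has a strictly negative infimum. ∎

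### A.6 Proof of Proposition 5

Let $\pi=p\cdot(\mu_0\otimes\mu_0)$ be the optimal self-coupling, with $p(x,y)=a(x)a(y)k(x,y)$. By Theorems 1 and 2, $k$ is not positive semidefinite. Take a finitely supported signed measure of negative $k$-energy, and replace its atoms by normalized restrictions of $\mu_0$ to small balls. This shows that the compact self-adjoint operator with kernel $p$ on $L^2(\mu_0)$ has an eigenvalue $\tau<0$.

A normalized eigenfunction $u$ is bounded, since $p$ is. It has mean zero, since constants have eigenvalue $1$. Moreover $\tau>-1$, because
$$2+2\tau=\int(u(x)+u(y))^2\,d\pi\ge2\inf p>0.$$

Let $\nu=(1+tu)\mu_0$ for small $t>0$. The following computation is one side of the Hessian formula of Lavenant et al. (2024, Theorem 3.3). We give it because their positivity hypothesis fails here. The measure
$$\pi_t=\Big(1+t\,\frac{u(y)-\tau u(x)}{1-\tau^2}\Big)\pi$$
couples $\mu_0$ and $\nu$. Hence
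$$W_{\varepsilon,\lambda}(\mu_0,\nu)-\int\ln a\,d(\mu_0+\nu)\le H(\pi_t\|\pi)-H(\nu\|\mu_0)=\frac{\tau^2t^2}{2(1-\tau^2)}+O(t^3).$$

Next put $s=t/(1+\tau)$, and apply (F2) with both functions equal to $a(1+su)/(1+tu)$:
$$W_{\varepsilon,\lambda}(\nu,\nu)-2\int\ln a\,d\nu\ge2\int\ln\frac{1+su}{1+tu}\,d\nu-\ln(1+\tau s^2)=-\frac{\tau t^2}{1+\tau}+O(t^3).$$
Combining the two bounds, for small $t$,
$$\overline W_{\varepsilon,\lambda}(\mu_0,\nu)\le\frac{\tau t^2}{2(1-\tau^2)}+O(t^3)<0.$$

By weak continuity, the test statistic tends almost surely to $0$ under $\mu_0$, so the critical values tend to $0$. Under $\nu$ it tends almost surely to a negative number. The power therefore tends to $0$. ∎

### A.7 Proof of Proposition 6

By symmetry, constant scalings satisfy (F1) for all three pairs, and $k_T(\mu,\mu)=k_T(\nu,\nu)$. Thus $\overline W_{\varepsilon,\lambda}(\mu,\nu)=-\ln\{k_T(\mu,\nu)/k_T(\mu,\mu)\}$.

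Take two points whose cube coordinates are at Hamming distance $i$ and whose sphere coordinates are independent. Then
$$T^2-\|x-y\|^2=(2-i)\ell^2+2r^2U_1,$$
where $U$ is uniform on the unit sphere of $\mathbb R^{d-3}$. Since $2r^2\le T^2$ and $T^2/d\to0$, we have $T-\|x-y\|\to(2-i)\ln(3/2)$ in probability.

Moreover, $T-\|x-y\|\le4\ln(3/2)+T|U_1|$ and $\mathbb Ee^{2T|U_1|}\le2e^{2T^2/(d-3)}$, so $k_T$ is uniformly integrable. Its means for $i=0,1,2,3$ therefore tend to $9/4$, $3/2$, $1$ and $1$. Hence
$$k_T(\mu,\mu)\to\tfrac14\big(\tfrac94+3\big)=\tfrac{21}{16},\qquad k_T(\mu,\nu)\to\tfrac14\big(\tfrac92+1\big)=\tfrac{22}{16}.\qquad∎$$
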